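\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}

\title{Spatially asymmetric retrieval without an activity constraint:\\ winding states of a Hebbian ring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that the memories of a binary Hebb network can confine one another in space, with no threshold and no constraint on the activity. The neurons lie on a ring, the connectivity is Gaussian with a range that is a small fixed fraction of the ring, and the load is small but may be positive. For the symmetric code, the ring supports cycles of three-pattern mixtures. Six patterns suffice, and seven give a pattern whose local overlap is a single bump. For a code of sparsity $0<|a|<\sqrt2-1$ two patterns suffice, and each is retrieved almost perfectly on its own arc. Together with their rotations, these states are enclosed by energy barriers proportional to the number of neurons. In contrast, at vanishing load and any fixed threshold, one condensed pattern gives no non-uniform local minimum of the free energy, and neither do two if $a=0$.
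\end{abstract}

\noindent{\bf Keywords:} Hopfield model, localized retrieval, domain walls, metastability

\section{Introduction}

Koroutchev and Korutcheva \cite{KK} asked when a binary Hebb network with distance-dependent connectivity has spatially asymmetric states (SAS), in which the overlap with a pattern depends on position. They found such states after adding a term $H_a=R\sum_iS_i$, which makes the activity in retrieval differ from that in learning. They found none at $R=0$, and suggested that this asymmetry may be necessary. Further simulations gave the same picture \cite{KK2}. The bumps of Roudi and Treves \cite{RT,RT2} also use a regulated activity.

The calculation in \cite{KK} keeps one condensed pattern, and a footnote there treats this as no restriction. We ask what the reduction leaves out. \emph{Can the other stored patterns hold a bump in place, so that $H_a$ is not needed?}

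We take $N$ neurons $S_i=\pm1$ at the points $x_i=\Lambda i/N$ of a ring of length $\Lambda$. The unit of length is the range of the connections, so $\Lambda=1/\sigma_x$ in the notation of \cite{KK}. The components $\xi_i^\mu$ of the $p$ patterns are independent. They equal $1-a$ with probability $(1+a)/2$ and $-1-a$ otherwise. We write $\xi_i=(\xi_i^1,\dots,\xi_i^p)$, and $\xi$ for a generic vector with this law.

Let $\varphi$ be the standard normal density, $\Phi$ its distribution function, and $G=1-\Phi$. The connections $c_{ij}=c_{ji}\in\{0,1\}$, $i<j$, are independent of each other and of the patterns, with
\[
P(c_{ij}=1)=c\Lambda J(x_i-x_j),\qquad J(x)=\sum_{k\in\mathbb Z}\varphi(x+k\Lambda).
\]
Here $0<c\le 1/(\Lambda J(0))$ is fixed. This is the Gaussian connectivity of \cite{KK}, except that we wrap its tails around the ring instead of replacing them by a constant. The Hamiltonian is
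\begin{equation}\label{H}
H(S)=-\frac1{cN}\sum_{i\ne j}c_{ij}\,(\xi_i\cdot\xi_j)\,S_iS_j+R\sum_iS_i .
\end{equation}

Domains of different memories have been studied before. Noest \cite{Noest} considered them in networks of restricted range. Fixed points made of domains were seen in simulations of rings \cite{MAK}, and block attractors were described in \cite{Dom}. Bovier, Gayrard and Picco \cite{BGP} analysed the Gibbs measures of the one-dimensional Kac--Hopfield model, whose typical profiles stay near a single pure pattern over long stretches. To our knowledge, none of these works gives a non-uniform state protected by a barrier of order $N$. Such barriers are the notion of stability that Newman \cite{Newman} established for the stored patterns, and the one we use here.

We construct such states at $R=0$. The ring is divided into domains, and the walls between them are chosen so that neighbouring walls repel. On a closed ring they then keep each other apart. The states resemble the twisted states of oscillator rings \cite{WSG}. As in \cite{Amari} we use the zeros of the local fields as coordinates, and as in \cite{CP} we treat distant walls as weakly interacting particles. The main task is to find walls that repel and are also stable against every stored pattern.

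Section 2 states the results and treats the macroscopic energy. Section 3 passes to the finite random network, and Section 4 discusses the scope of the results.

\section{Analytical analysis}

\subsection{Connectivity kernel}

Convolution with $J$ has eigenfunctions $e^{i\omega_kx}$, $\omega_k=2\pi k/\Lambda$, and eigenvalues $e^{-\omega_k^2/2}$. Let $\cH$ be the Hilbert space of $\R^p$-valued functions $h=\sum_k\hat h_ke^{i\omega_kx}$ on the ring with
\[
\|h\|^2=\Lambda\sum_ke^{\omega_k^2/2}|\hat h_k|^2<\infty .
\]
For $v\in\R^p$ and $m\in L^2$,
\begin{equation}\label{rep}
\langle h,vJ(\cdot-x)\rangle=v\cdot h(x),\qquad \langle h,J*m\rangle=\int h\cdot m .
\end{equation}
Also $\sup|h|+\sup|h'|\le C\|h\|$. Constants $C$ never depend on $p$ or $N$.

\subsection{Hamiltonian}

The order parameter is the vector of smoothed local overlaps,
\[
h_S(x)=\frac\Lambda N\sum_jJ(x-x_j)\,\xi_jS_j .
\]
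Let $R=0$. By \eqref{rep}, the average of $\frac{\Lambda}{2N}H(S)$ over the connections is $-\frac12\|h_S\|^2+E_0$, where $E_0$ does not depend on $S$. Again by \eqref{rep},
\begin{equation}\label{FN}
F_N(h):=\frac12\|h\|^2-\frac\Lambda N\sum_i|\xi_i\cdot h(x_i)|
=\min_S\Big[\frac12\|h-h_S\|^2-\frac12\|h_S\|^2\Big].
\end{equation}
The minimum is attained at $S_i=\sgn(\xi_i\cdot h(x_i))$, where $\sgn0=1$. This is the zero-temperature form of the usual Hubbard--Stratonovich functional. Its macroscopic version is
\begin{equation}\label{F}
F(h)=\frac12\|h\|^2-\int\E|\xi\cdot h(x)|\,dx .
\end{equation}

\subsection{Winding states}

Let $e_\mu$ be the unit vectors of $\R^p$. A \emph{triple} is a vector $\pm e_\lambda\pm e_\mu\pm e_\nu$ with three distinct indices. For $a=0$, half a triple is the overlap vector of a three-pattern mixture \cite{AGS}.

A cyclic sequence $(A_1,\dots,A_n)$ is called \emph{admissible} in the following two cases.
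\begin{itemize}
\item[(I)] $a=0$ and $A_k=X_k/2$, where the $X_k$ are triples. For every $k$, the triples $X_k$ and $X_{k+1}$ have no index in common, and $X_{k-1}\cdot X_{k+1}<0$.
\item[(II)] $0<|a|<\sqrt2-1$, and the sequence is $(1-a^2)(e_\mu,e_\nu,-e_\mu,-e_\nu)$ with $\mu\neq\nu$, repeated one or more times.
\end{itemize}
In both cases $n\ge4$.

\begin{theorem}\label{main}
Let $R=0$, fix $a$ and $n$, and fix $\Lambda\ge\Lambda_0(a,n)$ and $c$. To every admissible sequence of length $n$ there corresponds a profile $h_*=J*m_*$, where $m_*$ is a step function equal to $A_k$ on the $k$-th of $n$ successive arcs. The arcs have length $\Lambda/n-O(1)$ as $\Lambda\to\infty$. Put
\[
D(S)=\min_\theta\|h_S-h_*(\cdot-\theta)\|,\qquad S_i^*=\sgn(\xi_i\cdot h_*(x_i)).
\]
For every sufficiently small $\delta>0$ there are $\varepsilon,\alpha_0>0$ with the following property. If $p\le\alpha_0N$, then with probability tending to one as $N\to\infty$, for all these sequences simultaneously, $D(S^*)\le\delta/4$ and
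\begin{equation}\label{barrier}
H(S)\ge H(S^*)+\varepsilon N\qquad\text{whenever }\delta/2\le D(S)\le\delta .
\end{equation}
On this event, and for large $N$, sequential zero-temperature dynamics started at $S^*$ stops at a fixed point with $D<\delta/2$. Glauber dynamics with $\beta\ge2\ln2/\varepsilon$, started at $S^*$, leaves $\{D<\delta/2\}$ within $t$ steps with probability at most $te^{-\beta\varepsilon N/2}$.
\end{theorem}

Case (I) leaves much freedom. Let $n$ be a multiple of four, and let $Z_k$ run periodically through
\[
e_1+e_2,\quad e_3+e_4,\quad -e_1-e_2,\quad -e_3-e_4 .
\]
Then $X_k=Z_k\pm e_{\mu_k}$ satisfies (I) for any signs and any indices $\mu_k\ge5$ with $\mu_k\ne\mu_{k+1}$. So four auxiliary patterns can carry any such sequence of other patterns around the ring, each with overlap $1/2$ on its arc.

The choice $(\mu_k)=(5,6,5,6)$ uses six patterns. With $(5,6,7,6)$ and positive signs, pattern 5 forms a single bump on a quarter of the ring. For large $\Lambda$ and small $\delta$, the Fourier amplitudes that \cite{KK} uses to detect SAS are then close to $m_0=1/8$ and $m_1=\sqrt2/(4\pi)$. Moreover, in case (I) the mean activity of $S^*$ tends to zero by the law of large numbers, as does that of the patterns. Learning and retrieval therefore have the same activity.

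\subsection{One condensed pattern}

We first show that several patterns are needed. For fixed $p$, threshold parameter $R$ and inverse temperature $\beta$, the mean-field free energy of \eqref{H} is, up to normalization,
\[
F_{\beta,R}(h)=\frac12\|h\|^2-\int\E\,\ell_\beta(\xi\cdot h(x)-R/2)\,dx .
\]
Here $\ell_\beta(y)=(2\beta)^{-1}\ln\cosh2\beta y$ and $\ell_\infty(y)=|y|$. The next statement is an analogue of the theorem of Casten--Holland and Matano \cite{CHM}. Its proof is the standard comparison with maxima and minima of translates.

\begin{proposition}\label{nogo}
Let $\Lambda>0$, $R$, $|a|<1$ and $0<\beta\le\infty$ be arbitrary. A local minimum of $F_{\beta,R}$ with only one nonzero component is constant in $x$. If $a=0$, the same holds with two nonzero components.
\end{proposition}

\begin{proof}
For the first claim we may take $p=1$. The function $V(t)=\E\ell_\beta(\xi t-R/2)$ is convex and Lipschitz. Let $h$ be a local minimum, and let $m=V'(h)$, using the right derivative. By convexity,
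\[
F_{\beta,R}(h+g)\le F_{\beta,R}(h)+\langle h-J*m,g\rangle+\tfrac12\|g\|^2,
\]
so $h=J*m$. Let $V^*$ be the Legendre transform of $V$, and put $\mathcal G(f)=\int V^*(f)-\frac12\int f\,(J*f)$. Young's inequality gives $\mathcal G(f)\ge F_{\beta,R}(J*f)$, with equality at $f=m$. Hence $m$ is a local minimum of $\mathcal G$ in $L^2$.

Let $\tilde m$ be a small translate of $m$, and let $f=m-\tilde m$. Then
\[
\mathcal G(\max(m,\tilde m))+\mathcal G(\min(m,\tilde m))=2\mathcal G(m)-\int f_+\,(J*f_-).
\]
Both arguments on the left are close to $m$ in $L^2$, so the last integral vanishes. Since $J>0$, the function $f$ has one sign. Its integral is zero, so $f=0$. Thus $m$ and $h$ are constant.

For $a=0$ and $p=2$, the functional is half the sum of the one-pattern functionals of $h^1+h^2$ and $h^1-h^2$. This gives the second claim.
\end{proof}

\subsection{Domain walls}

From now on $R=0$. We work first on the line, with $r$ patterns. The $2^r$ values of $\xi$ are called \emph{types}, and their probabilities are $P(\xi)$.

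Let $|A|=|B|$. A \emph{wall} from $A$ to $B$ is a step function $m:\R\to\R^r$, equal to $A$ on the far left and to $B$ on the far right, whose field $h=\varphi*m$ satisfies
\begin{equation}\label{fp}
m=\E[\xi\,\sgn(\xi\cdot h)]\quad\text{almost everywhere}.
\end{equation}
We also require, for every type, that $\xi\cdot A$ and $\xi\cdot B$ be nonzero and that the zeros of $\xi\cdot h$ be simple.

A \emph{kink} $\kappa$ is a type $\xi_\kappa$ together with a zero $t_\kappa$ of $\xi_\kappa\cdot h$. Its \emph{charge} is its contribution to the jump of $m$,
\[
v_\kappa=2P(\xi_\kappa)\,\sgn(\xi_\kappa\cdot h'(t_\kappa))\,\xi_\kappa .
\]
Thus $h'=\sum_\kappa v_\kappa\varphi(\cdot-t_\kappa)$, and $\Delta_\kappa:=v_\kappa\cdot h'(t_\kappa)>0$. The distinct kink positions $z_1<\dots<z_l$ are the \emph{steps} of the wall, and $q_b$ is the total charge at $z_b$.

Keeping the charges fixed, we regard the energy
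\begin{equation}\label{Uw}
-\frac12\int(|m|^2-|A|^2)+\frac14\iint\varphi(x-y)|m(x)-m(y)|^2
\end{equation}
as a function of the kink positions. Its derivative in $t_\kappa$ is $v_\kappa\cdot h(t_\kappa)$, which vanishes at a wall. Its Hessian form is
\begin{align}
\mathcal L(\tau)&=\sum_\kappa\Delta_\kappa\tau_\kappa^2-\sum_{\kappa,\lambda}v_\kappa\cdot v_\lambda\,\varphi(t_\kappa-t_\lambda)\tau_\kappa\tau_\lambda\nonumber\\
&=\frac12\sum_{\kappa,\lambda}v_\kappa\cdot v_\lambda\,\varphi(t_\kappa-t_\lambda)(\tau_\kappa-\tau_\lambda)^2 .\label{L}
\end{align}
A wall remains a wall when we add \emph{spare} patterns, with zero overlap. We call it \emph{stable} if $\mathcal L(\tau)>0$ for all non-constant $\tau$, however many spare patterns are added.

To test stability, introduce the $r\times r$ matrices
\[
M_b=\sum_{t_\kappa=z_b}\frac{v_\kappa v_\kappa^T}{\Delta_\kappa}
=\sum_{t_\kappa=z_b}\frac{2P(\xi_\kappa)\,\xi_\kappa\xi_\kappa^T}{|\xi_\kappa\cdot h'(z_b)|}.
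\]
Let $M$ be block diagonal with blocks $M_b$, and let $K$ have blocks $\varphi(z_b-z_{b'})I_r$. Exchanging the order of two matrix factors shows that $KM$ has the same nonzero eigenvalues as the matrix with entries $v_\kappa\cdot v_\lambda\,\varphi(t_\kappa-t_\lambda)/\sqrt{\Delta_\kappa\Delta_\lambda}$. So stability means that the largest eigenvalue of $KM$ is $1$ and is simple. The vector $(h'(z_b))_b$ is always an eigenvector with eigenvalue $1$.

Two kinds of invariant subspace occur in all our examples.

(a) \emph{The plane of the wall.} Suppose that $h$ takes nonzero values in a plane $\Pi$ that is invariant under all $M_b$, and that $q_b\cdot q_{b'}>0$ for all $b,b'$. The projections on $\Pi$ of the charges at $z_b$ are orthogonal to $h(z_b)$ and have positive product with $h'(z_b)$. They are therefore positive multiples of $q_b$, and $M_b=q_bq_b^T/(q_b\cdot h'(z_b))$ on $\Pi$. The nonzero eigenvalues coming from $\Pi$ are those of the matrix
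\[
q_b\cdot q_{b'}\,\varphi(z_b-z_{b'})/(q_b\cdot h'(z_b)).
\]
It is stochastic with positive entries, so its largest eigenvalue is $1$ and is simple.

(b) \emph{A spare pattern.} Its coordinate axis is invariant, and $M_b$ acts on it as the number
\begin{equation}\label{rho}
\rho_b=\sum_{t_\kappa=z_b}\rho_\kappa,\qquad \rho_\kappa=\frac{2(1-a^2)P(\xi_\kappa)}{|\xi_\kappa\cdot h'(t_\kappa)|}.
\end{equation}
We call the largest eigenvalue of $(\varphi(z_b-z_{b'})\rho_{b'})$ the \emph{spare eigenvalue}. It does not depend on the number of spare patterns, and stability requires it to be less than $1$.

\subsection{Walls for the symmetric code}

\begin{lemma}\label{sym}
Let $a=0$, and let $X,Y$ be triples with no common index. There is a stable wall from $X/2$ to $Y/2$ with three steps, of charges
\[
q_1=\frac{3Y-X}{16},\qquad q_2=\frac{Y-X}{4},\qquad q_3=\frac{Y-3X}{16}.
\]
\end{lemma}

\begin{proof}
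We may take $X=e_1+e_2+e_3$ and $Y=e_4+e_5+e_6$. Put the steps at $-d,0,d$, where $d>0$ is the unique solution of
\begin{equation}\label{d}
16G(d)+6G(2d)=3 .
\end{equation}
Then $h=uX+wY$, with
\[
w(x)=\tfrac1{16}\big[3\Phi(x+d)+4\Phi(x)+\Phi(x-d)\big],\qquad u(x)=w(-x).
\]
Both functions are positive, and $u'<0<w'$. By \eqref{d}, the ratio $w/u$ equals $1/3$, $1$ and $3$ at the three steps. So all zeros are simple, and the kinks are as follows:
\[
\begin{array}{c|cccc}
(\xi\cdot X,\xi\cdot Y)&\pm(1,-3)&\pm(1,-1)&\pm(3,-3)&\pm(3,-1)\\ \hline
\text{position}&-d&0&0&d\\
\text{probability}&3/32&9/32&1/32&3/32
\end{array}
\]
Given $\xi\cdot X$ and $\xi\cdot Y$, the mean of $\xi$ is $[(\xi\cdot X)X+(\xi\cdot Y)Y]/3$. Hence the charges at the three steps add up to $q_1,q_2,q_3$. Together with $\E[\xi\sgn(\xi\cdot X)]=X/2$, this proves \eqref{fp}.

By permutation symmetry, $\R^6$ splits into three planes invariant under all $M_b$. The first is spanned by $X$ and $Y$ and is covered by (a). The other two are exchanged by the reflection of the wall. It is thus enough to treat the complement of $X$ in the span of $e_1,e_2,e_3$.

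For a unit vector $e$ in this complement, the conditional mean of $(\xi\cdot e)^2$ is $4/3$ when $|\xi\cdot X|=1$, and $0$ when $|\xi\cdot X|=3$. Put $j=e^{-d^2/2}$. The relevant slopes are
\[
(3w-u)'(-d)=\varphi(0)\frac{5+8j+3j^4}{8},\qquad (w-u)'(0)=\varphi(0)\frac{1+j}{2}.
\]
So $\varphi(0)M_1$, $\varphi(0)M_2$ and $\varphi(0)M_3$ act as the numbers
\[
\frac{2}{5+8j+3j^4},\qquad\frac{3}{2(1+j)},\qquad 0 .
\]
The corresponding eigenvalues of $KM$ are below $1$ exactly when
\[
\begin{pmatrix}(3+8j+3j^4)/2&-j\\-j&(2j-1)/3\end{pmatrix}
\]
is positive definite. Its determinant is $f(j)/6$, where
\[
f(j)=6j^5-3j^4+10j^2-2j-3 .
\]
The tabulated values $G(0.935)<0.175$ and $G(1.87)<0.031$ show that the left side of \eqref{d} is below $2.986$ at $0.935$. Hence $d<0.935$ and $j>0.645$. The polynomial $f$ increases on $[1/2,1]$, and $f(0.645)>0.02$. The eigenvalue condition therefore holds for six patterns.

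It remains to bound the spare eigenvalue. Since $(\xi^\mu)^2=1$, every diagonal entry of $M_b$ equals $\rho_b$. So the spare eigenvalue is the largest eigenvalue of the compression of the six-pattern matrix $K^{1/2}MK^{1/2}$ to vectors of the form $(y_be_1)_b$. The top eigenvector $K^{-1/2}(h'(z_b))_b$ is not of this form. The spare eigenvalue is therefore less than $1$.
\end{proof}

For a sequence of case (I), the two steps that face each other across the $k$-th domain have the product of charges
\begin{equation}\label{g1}
\gamma_k=\frac{(X_k-3X_{k-1})\cdot(3X_{k+1}-X_k)}{256}=-\frac{3+9X_{k-1}\cdot X_{k+1}}{256}>0 .
\end{equation}

\subsection{Walls for the sparse code}

Replacing $\xi$ by $-\xi$ changes the sign of $a$ and does not affect the definition of a stable wall. We therefore take $a>0$, and write $s=1-a^2$.

\begin{lemma}\label{sparse}
Let $0<a<\sqrt2-1$. There is a stable wall from $se_1$ to $se_2$ with two steps, of charges
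\[
q_1=\frac s2(a-1,\,1+a),\qquad q_2=\frac s2(-1-a,\,1-a).
\]
There is also a stable wall from $se_2$ to $-se_1$ with one step, of charge $q=-s(1,1)$.
\end{lemma}

\begin{proof}
In the first wall, let the distance $d$ between the steps be given by
\[
G(d)=\frac{1-2a-a^2}{2s}.
\]
The assumption on $a$ puts this number in $(0,1/2)$. Both components of $h$ are positive, with $(h^1)'<0<(h^2)'$. So only the two types with $\xi^1\ne\xi^2$ change sign, each at one simple zero. For $\xi=(1-a,-1-a)$,
\[
\xi\cdot h(z_1)=s\Big[1-a-\frac{1+a^2}{2}-sG(d)\Big]=0 .
\]
This type has probability $s/4$, so its charge is $q_1$. By reflection, the other type has its zero at $z_2$, with charge $q_2$. Since $\E[\xi\sgn\xi^1]=se_1$, equation \eqref{fp} holds.

We have $q_1\cdot q_2=s^3/2>0$, so (a) applies. By \eqref{rho}, the spare eigenvalue is
\[
\frac{s\,[\varphi(0)+\varphi(d)]}{2[(1+a^2)\varphi(0)+s\varphi(d)]}\le\frac12 .
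\]

In the second wall $h=s(-\Phi,G)$. Only the two types with $\xi^1=\xi^2$ change sign, both at $0$. Their charges are $(1\pm a)q/2$, so \eqref{fp} holds, and (a) applies again. The spare eigenvalue is
\[
\frac14\Big[\frac{(1+a)^2}{1-a}+\frac{(1-a)^2}{1+a}\Big]=\frac{1+3a^2}{2(1-a^2)} .
\]
It is less than $1$ because $a^2<1/5$.
\end{proof}

These two walls and their negatives join the domains of case (II). The products of facing charges are
\begin{equation}\label{g2}
\gamma_k=q_2\cdot q=q\cdot(-q_1)=as^2>0 .
\end{equation}

\subsection{A ring of repelling walls}

\begin{lemma}\label{ring}
Let $A_1,\dots,A_n\in\R^r$, $n\ge3$, be a cyclic sequence, and let $W_k$ be a stable wall from $A_k$ to $A_{k+1}$. Suppose that, for every $k$, the charges of the last step of $W_{k-1}$ and the first step of $W_k$ have product $\gamma_k>0$.

Then for all large $\Lambda$ there is a step function $m_*$ on the ring, equal to $A_k$ on successive arcs of length $\Lambda/n-O(1)$, with the following property. Let $\mathcal O$ be the set of rotations of $h_*=J*m_*$. There are $b_0,\delta_0>0$, independent of $p\ge r$, such that
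\begin{equation}\label{coer}
F(h)\ge F(h_*)+b_0\dist(h,\mathcal O)^2\qquad\text{if }\dist(h,\mathcal O)\le\delta_0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: positions of the kinks.} Place the walls in order around the ring. Let $L_k$ be the gap between the last step of $W_{k-1}$ and the first step of $W_k$. The mean gap $L=\Lambda/n-O(1)$ is fixed. Next displace each kink by $y_\kappa$, where these displacements sum to zero within each wall. Up to a rotation, $(L_k)$ and $y$ are coordinates for the kink positions.

Let $m$ be the resulting step function, and put
\[
U=-\frac12\int m\cdot(J*m)=-\frac12\int|m|^2+\frac14\iint J(x-x')|m(x)-m(x')|^2 .
\]
Lift $m$ to the line and write $m(x)-m(x')$ as a sum of charges. Since all $|A_k|$ are equal, we obtain
\[
U=\text{const}+\sum_kU_k(y)+I,\qquad I=\sum v_\kappa\cdot v_\lambda\,\Psi(|t_\kappa-t_\lambda|).
\]
Here $U_k$ is the energy \eqref{Uw} of the $k$-th deformed wall, and $\Psi(t)=\int_t^\infty G$. The sum $I$ runs over unordered pairs of kinks in different lifted walls, modulo the period. Note that $\Psi''=\varphi$ and $\Psi(t)\sim\varphi(t)/t^2$. By stability,
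\[
\sum_k[U_k(y)-U_k(0)]\ge|y|^2/C\qquad\text{for small }y .
\]

For a constant $B$ to be chosen, minimize $U$ over the compact set
\[
|y|\le L^{-2},\qquad |L_k-L|\le B/L\quad(1\le k\le n).
\]
On this set, kinks in facing steps are at distance $L_k+O(L^{-2})$. All other pairs in $I$ are at distance at least $L+1/C$, and together contribute $o(\Psi(L))$. So, uniformly on the set as $L\to\infty$,
\[
I=\Psi(L)\Big[\sum_k\gamma_ke^{-L(L_k-L)}+o(1)\Big].
\]

We compare boundary points with the centre $y=0$, $L_k=L$. If $|y|=L^{-2}$, the wall energies rise by at least $L^{-4}/C$, which dominates $I$. If $|L_k-L|=B/L$ for some $k$, then some gap is at most $L-B/(nL)$. In that case $I$ exceeds its central value, provided $B$ was chosen with $e^{B/n}\min_k\gamma_k>\sum_k\gamma_k$.

The minimum is thus interior. Call the minimizer $m_*$. By rotation invariance it is critical in all kink positions, which means that $\xi_\kappa\cdot h_*(t_\kappa)=0$ for every $\kappa$.

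\emph{Step 2: self-consistency.} Between the midpoints of two successive domains, $h_*$ differs from the field of the isolated wall by $o(1)$ in $C^1$. For each type, the isolated field has simple zeros and nonzero limits. So $\xi\cdot h_*$ has exactly one zero near each of these, crossed in the same direction with nonzero slope, and it has no other zeros. By Step 1 these zeros are the $t_\kappa$. Hence $m_*=\E[\xi\sgn(\xi\cdot h_*)]$.

\emph{Step 3: the Hessian of $U$.} It is given by \eqref{L}, with $J$ in place of $\varphi$ and with $\Delta_\kappa=v_\kappa\cdot h_*'(t_\kappa)$. For $\kappa$ in $W_k$ write $\tau_\kappa=\theta_k+\zeta_\kappa$, where $\zeta$ sums to zero in each wall. Put $\Theta^2=\sum_k(\theta_k-\theta_{k-1})^2$.

The terms $U_k$ contribute at least $|\zeta|^2/C$. All $\varphi(L_k)$ are comparable with $\varphi(L)$, and $I$ contributes
\[
\sum_k\gamma_k\varphi(L_k)(\theta_k-\theta_{k-1})^2+\varphi(L)\big[o(\Theta^2)+O(\Theta|\zeta|+|\zeta|^2)\big].
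\]
Since $\varphi(L)\to0$, the total is at least $(|\zeta|^2+\varphi(L)\Theta^2)/C$ for large $\Lambda$. The Hessian is therefore positive on all non-constant $\tau$.

\emph{Step 4: arbitrary perturbations.} Fix a large $\Lambda$; constants may now depend on it. Let $f$ be a $C^2$ function on the ring with only simple zeros. Then for all $y\in C^1$,
\begin{equation}\label{abs}
\int|f+y|=\int|f|+\int y\sgn f+\sum_{f(t)=0}\frac{y(t)^2}{|f'(t)|}+O(\|y\|_{C^1}^3).
\end{equation}
Indeed, for small $y$ the signs of $f$ and $f+y$ differ only within $O(\|y\|_{C^1})$ of a zero $t$. There $f+y=f'(t)(x-t)+y(t)+O(\|y\|_{C^1}^2)$, and integrating $2|f+y|$ over the set where the signs differ gives \eqref{abs}. When $\|y\|_{C^1}$ is bounded below, the estimate is trivial.

We apply \eqref{abs} to $f=\xi\cdot h_*$ and $y=\xi\cdot g$, for $g\in\cH$ with $p$ components. Only $2^r$ functions $f$ occur. The $\xi^\mu$ are independent, centred and bounded, so
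\[
\E\|\xi\cdot g\|^4=\E\Big(\sum_{\mu,\nu}\xi^\mu\xi^\nu\langle g^\mu,g^\nu\rangle\Big)^2\le C\|g\|^4 .
\]
The linear terms in $F$ cancel by Step 2. Thus, uniformly in $p$,
\[
F(h_*+g)=F(h_*)+\frac12Q(\bar g)+\frac12\sum_{\mu>r}Q_0(g^\mu)+O(\|g\|^3).
\]
Here $\bar g=(g^1,\dots,g^r)$, and
\[
Q(\bar g)=\|\bar g\|^2-\sum_\kappa\frac{(v_\kappa\cdot\bar g(t_\kappa))^2}{\Delta_\kappa},\qquad
Q_0(g^\mu)=\|g^\mu\|^2-\sum_\kappa\rho_\kappa\,g^\mu(t_\kappa)^2,
\]
with $\rho_\kappa$ computed from $h_*$ as in \eqref{rho}.

Each form is the identity minus a nonnegative operator of finite rank. For $Q$, by \eqref{rep}, this operator has the nonzero eigenvalues of the matrix $v_\kappa\cdot v_\lambda J(t_\kappa-t_\lambda)/\sqrt{\Delta_\kappa\Delta_\lambda}$. By Step 3 the largest is $1$ and is simple. Since $Q(h_*')=0$, the form $Q$ is coercive on the orthogonal complement of $h_*'$.

For $Q_0$ the matrix is $\sqrt{\rho_\kappa\rho_\lambda}\,J(t_\kappa-t_\lambda)$. As $\Lambda\to\infty$, its largest eigenvalue tends to the largest spare eigenvalue of the walls, which is less than $1$. So $Q_0$ is coercive if $\Lambda$ was taken large enough.

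Finally, given $h$ near $\mathcal O$, rotate it so that $h_*$ is a nearest point of $\mathcal O$. Then $g=h-h_*$ is orthogonal to $h_*'$, and \eqref{coer} follows.
\end{proof}

\section{The finite network}

\begin{lemma}\label{finite}
Fix $a,\Lambda,c$ and $B,\eta>0$. There is $\alpha_0>0$ such that for $p\le\alpha_0N$, with probability tending to one,
\[
\sup_{\|h\|\le B}|F_N(h)-F(h)|\le\eta,\qquad
\max_S\Big|\frac{\Lambda}{2N}H(S)-E_0+\frac12\|h_S\|^2\Big|\le\eta .
\]
\end{lemma}

\begin{proof}
Let $\Xi$ be the $N\times p$ matrix of patterns, with $p\le N$. Its entries are independent, centred and bounded. Hence its operator norm is at most $C\sqrt N$ with probability at least $1-2e^{-N}$ \cite[Theorem 4.4.5]{Ver}.

Put $|g|_W=\sum_k|\hat g_k|$. On the event just described,
\[
\frac1N\sum_i|\xi_i\cdot g(x_i)|\le\sum_k\frac{|\Xi\hat g_k|}{\sqrt N}\le C|g|_W .
\]
Also $\E|\xi\cdot g(x)|\le|g|_W$. So $F_N-F$ is $C$-Lipschitz for $|\cdot|_W$.

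By Cauchy--Schwarz, $|g|_W\le C\|g\|$, and the Fourier tails of the ball $\|h\|\le B$ are uniformly small in $|\cdot|_W$. Keeping the modes $|k|\le k_0$ leaves a Euclidean ball of dimension $(2k_0+1)p$. Therefore the ball has a net in $|\cdot|_W$ of any prescribed mesh with at most $e^{C'p}$ points, where $C'$ depends on the mesh.

At a fixed point $h$ of the net, the variables $|\xi_i\cdot h(x_i)|$ are independent and uniformly sub-Gaussian. Their means form a Riemann sum for the integral in \eqref{F}, with error $O(1/N)$. By Hoeffding's inequality, $|F_N(h)-F(h)|>\eta/2$ has probability at most $2e^{-N/C}$ for large $N$. A union bound gives the first claim when $\alpha_0$ is small.

For the second claim, condition on the patterns and fix $S$. The expression is then a sum of independent centred terms indexed by $i<j$, with ranges of length $\Lambda|\xi_i\cdot\xi_j|/(cN^2)$. Moreover,
\[
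\sum_{i,j}(\xi_i\cdot\xi_j)^2\le p\,\|\Xi\|_{\rm op}^4\le CpN^2 .
\]
Hoeffding's inequality bounds the probability of a deviation $\eta$ by $2e^{-\eta^2N^2/(Cp)}$. For small $\alpha_0$, the sum over the $2^N$ configurations tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemmas \ref{sym} and \ref{sparse}, with \eqref{g1} and \eqref{g2}, verify the hypotheses of Lemma \ref{ring}. Up to a relabelling of the patterns, there are finitely many admissible sequences of length $n$. We may therefore use the same $\Lambda_0$, $b_0$, $\delta_0\le1$ and $B\ge\|h_*\|+1$ for all of them.

Let $\delta\le\delta_0$, and choose $\eta$ with $2\sqrt\eta\le\delta/4$ and $4\eta\le b_0\delta^2/8$. We work on the event of Lemma \ref{finite}, which does not depend on the sequence.

Put $w=h_{S^*}-h_*$. If $w\ne0$, let $g=2\sqrt\eta\,w/\|w\|$. The configuration $S^*$ attains the minimum in \eqref{FN} at $h_*$. Using it as a trial configuration at $h_*+g$ gives
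\[
F_N(h_*+g)\le F_N(h_*)+2\eta-2\sqrt\eta\,\|w\| .
\]
By \eqref{coer} and Lemma \ref{finite}, the left side is at least $F_N(h_*)-2\eta$. Hence $D(S^*)\le\|w\|\le2\sqrt\eta\le\delta/4$.

Write $\mathcal E(S)=\frac{\Lambda}{2N}H(S)-E_0$. By \eqref{FN},
\[
\mathcal E(S^*)\le F_N(h_*)+\eta\le F(h_*)+2\eta .
\]
If $\delta/2\le D(S)\le\delta$, then \eqref{FN} and \eqref{coer} give
\[
\mathcal E(S)\ge F_N(h_S)-\eta\ge F(h_*)+b_0\delta^2/4-2\eta .
\]
This proves \eqref{barrier} with $\varepsilon=b_0\delta^2/(4\Lambda)$.

Flipping one neuron changes $h_S$ by at most $C\sqrt p/N$, which tends to zero. So a trajectory that leaves $\{D<\delta/2\}$ must visit the shell $\delta/2\le D\le\delta$. Zero-temperature dynamics only lowers $H$, so it cannot do so. For Glauber dynamics, reversibility bounds the probability of being at $S$ at any given time by $e^{-\beta(H(S)-H(S^*))}$. Summing over the shell and over $t$ steps gives at most $t\,2^Ne^{-\beta\varepsilon N}\le te^{-\beta\varepsilon N/2}$.
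\end{proof}

\section{Discussion}

The sign of $\gamma_k$ shows why the construction uses either mixtures or a sparse code. At $a=0$, the direct wall between two pure patterns has a single step. For $A,B,C\in\{\pm e_\mu\}$ one always has $(B-A)\cdot(C-B)\le0$, so such walls do not repel. Sparsity splits the wall from $e_1$ to $e_2$ into two steps, and a wall between mixtures has three. Only the outer steps matter at a distance, and their charges point in a different direction from the total charge.

Theorem \ref{main} is compatible with the absence of SAS at $R=0$ in the simulations of \cite{KK,KK2}. It concerns a cue that involves several patterns in a particular order, and it says nothing about the cue of a single pattern. The repulsion is also weak, of order $e^{-L^2/2}$ for domains of length $L$. We have not made $\Lambda_0$, $\varepsilon$ or $\alpha_0$ explicit, and we make no claim for the network sizes simulated there. The barrier does not rely on $R$ being exactly zero: for $|R|\le\varepsilon/4$, inequality \eqref{barrier} still holds with $\varepsilon/2$.

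Proposition \ref{nogo} concerns a fixed $R$ at vanishing load. It does not exclude one-pattern bumps when the total activity is held fixed, nor at positive load.

For $a=R=0$, Proposition \ref{nogo} and Lemma \ref{ring} show that the least number of patterns in a non-uniform local minimum of $F$ lies between three and six. We do not know its exact value.

\section{Conclusion}

An asymmetry between learning and retrieval is not necessary for spatially asymmetric states. On a ring with sufficiently narrow Gaussian connectivity and sufficiently small load, the plain Hebb Hamiltonian has such states behind barriers of order $N$, even with binary neurons, symmetric connections and the symmetric code. They are held in place by the repulsion between domain walls, which the reduction to one condensed pattern cannot describe.

\end{document}
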